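# An Optimal Local Uncertainty Principle for Signals on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty principles for the graph Fourier transform are usually derived from the coherence of the Laplacian eigenvectors. A few atypical vertices can ruin such bounds, and even the smallest possible coherence says nothing about signals that occupy more than $\sqrt N$ of the $N$ vertices and frequencies. We overcome both limitations for the combinatorial Laplacian of a dense Erdős–Rényi graph. In a spectral band containing any prescribed proportion, less than one, of the eigenvalues, every signal supported on $k$ vertices has at most a fraction $C(k/N)\log(eN/k)$ of its energy on any $k$ frequencies. This holds for all $k$ at once, and for $k\ge\log^2N$ no real orthonormal basis does better by more than a constant factor. It follows that signals supported on vertices of typical degree cannot be concentrated on $cN$ vertices and $cN$ frequencies, although the corresponding global statement is false. For signals in the band, we also obtain an entropic uncertainty principle that is sharp up to an additive constant, and recovery of sparse spectra from the optimal order of random samples.

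## 1 Introduction

An uncertainty principle limits how concentrated a signal can be in two domains, and thereby determines how much missing or corrupted data can be restored [2]. Perraudin, Ricaud, Shuman and Vandergheynst [1] carried the classical discrete principles over to graphs. Their bounds for the graph Fourier transform depend on the coherence $\mu_{\mathcal G}=\max_{i,\ell}|u_\ell(i)|$ of the Laplacian eigenvectors. They pointed out that a small irregular region can make these bounds useless, and they left open how graph structure governs eigenvector concentration. They also proposed that uncertainty should be measured locally, and proved local principles for the atoms of filter frames. We prove a local principle for the graph Fourier transform itself.

**Motivating Example (Part I: two obstacles).** On a ring graph with $N$ a perfect square, a picket fence occupies $\sqrt N$ vertices and $\sqrt N$ frequencies. The ring has minimal coherence, so no argument based on coherence alone can go further. A random graph seems even worse: Table 1 of [1] reports $\mu_{\mathcal G}=0.93$ for an Erdős–Rényi graph. Indeed, a Kronecker delta at a vertex of largest degree occupies only $N^{o(1)}$ frequencies (Proposition 1).

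Three families of earlier results bear on this example.

- The first concerns graph signals. Tsitsvero, Barbarossa and Di Lorenzo [3] describe joint concentration on a vertex set $S$ and a frequency set $T$ through the norm of the submatrix $U_{S,T}$ of the Fourier basis. Rebrova and Salanevich [4] connect uncertainty bounds to finer forms of eigenvector delocalization, and treat random regular graphs.

- The second concerns individual eigenvectors of random matrices. For Wigner matrices, optimal sup-norm bounds [5] and no-gaps delocalization [6] are known. For the Erdős–Rényi Laplacian, Huang and Landon [7] prove that bulk eigenvectors have entries of size at most $N^{-1/2+o(1)}$. This gives $\|U_{S,T}\|^2\le |S||T|N^{-1+o(1)}$, which stops at the square root. Going further requires control of all linear combinations of arbitrarily selected eigenvectors.

- The third concerns uniformly random orthonormal bases. These satisfy uncertainty principles for sets of linear size [8, 9]. Adamczak, Latała, Puchała and Życzkowski [10] bound the squared norms of all $k\times k$ submatrices of a random unitary matrix by $C(k/N)\log(eN/k)$. These proofs rely on rotation invariance, which a graph does not have.

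**Motivating Example (Part II: the local picture).** Both obstacles disappear once we set aside the vertices of unusual degree, or the frequencies associated with them. The remaining frequencies obey the same bound as a uniformly random basis (Theorem 1). Signals on the remaining vertices obey an uncertainty principle of linear size (Theorem 2).

Section 3 states these results and applies them to sampling. Section 4 proves Theorem 1. We merge vertices of equal degree into cells and then split the cells one at a time, which exposes fresh randomness while all degrees stay fixed. Meanwhile, we follow the resolvent along a moving spectral parameter. This method of characteristics goes back to Pastur [11]; see [12, 13] for its use in local laws. We also use Kato's smoothing by a dissipative perturbation [14], Carleson's embedding theorem, and the Fourier method for counting matrices with given margins [15].

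## 2 Notation and graph signal concentration

### 2.1 Notation

Fix $p\in(0,1)$ and put $\sigma^2=p(1-p)$. The graph $\mathcal G$ has $N$ vertices, and each edge is present independently with probability $p$. It has adjacency matrix $W$, degrees $d_i$, and Laplacian $\mathcal L=\operatorname{diag}(d_i)-W$. Let $u_0,\dots,u_{N-1}$ be any real orthonormal eigenbasis, with eigenvalues $\lambda_\ell$ and with $u_0$ constant. We write $\hat f(\ell)=\langle f,u_\ell\rangle$, and $e_i$ for a Kronecker delta.

The *normalized degree* is $b(i)=(d_i-pN)/(\sigma\sqrt N)$. For $\rho\ge1$, define

$$\mathcal V_\rho=\{i:|b(i)|\le\rho\},\qquad \Lambda_\rho=\{\ell:|\lambda_\ell-pN|\le\rho\sigma\sqrt N\}.$$

The matrix

$$H=\frac{\mathcal L-pN+p\mathbf 1\mathbf 1^T}{\sigma\sqrt N}=\operatorname{diag}(b(i))-\frac{W-p\mathbf 1\mathbf 1^T}{\sigma\sqrt N}\tag{1}$$

has eigenvectors $u_\ell$, with eigenvalues $(\lambda_\ell-pN)/(\sigma\sqrt N)$ for $\ell\ge1$ and $0$ for $\ell=0$. By the standard norm bound for random matrices, the last term in (1) has norm $O(1)$ with probability at least $1-e^{-cN}$. In that case $\sum_ib(i)^2=O(N)$. Chebyshev's and Weyl's inequalities then show that $\mathcal V_\rho$ and $\Lambda_\rho$ each have $(1-O(\rho^{-2}))N$ elements.

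We use $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and trace norms. The superscript $T$ denotes transposition without conjugation. Constants $c,C>0$ may depend on $p$ and $\rho$, and $N$ is always large.

### 2.2 Concentration measures

Besides the $\ell^q$-norms, we use the support size $\|f\|_0$ and the entropy $\mathcal H(f)=-\sum_i|f(i)|^2\log|f(i)|^2$. All are controlled by the matrices $U_{S,T}=(u_\ell(i))_{i\in S,\ell\in T}$. Indeed, orthogonal projections satisfy $\|P+P'\|\le1+\|PP'\|$, so

$$\sum_{i\notin S}|f(i)|^2+\sum_{\ell\notin T}|\hat f(\ell)|^2\ge(1-\|U_{S,T}\|)\,\|f\|_2^2.\tag{2}$$

### 2.3 Limitations on any uncertainty principle

**Proposition 1.** *With probability $1-o(1)$, there are a vertex $i$ and a set $T$ with $|T|=N^{o(1)}$ such that $\|U_{\{i\},T}\|=1-o(1)$.*

*Proof.* Let $i$ have largest degree. Then $b(i)=(1+o(1))\sqrt{2\log N}$, and only $N^{o(1)}$ normalized degrees exceed $b(i)-2(\log N)^{1/4}$ [16, Ch. 3]. Let $T$ index the eigenvalues of $H$ within $(\log N)^{1/4}$ of $b(i)$. Weyl's inequality gives $|T|=N^{o(1)}$. Since $\|(H-b(i))e_i\|_2=O(1)$, the energy of $e_i$ outside $T$ is $o(1)$. ∎

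**Proposition 2.** *Take any $N/2$ or more orthonormal vectors in $\mathbb R^N$ as the columns of $U$. If $\log^2N\le k\le N$, there are $S,T$ of size at most $k$ with $\|U_{S,T}\|^2\ge c(k/N)\log(eN/k)$.*

The proof is in Section 6.4. Thus some locality is necessary, and the order in the next theorem is the best possible.

## 3 Local uncertainty principles for signals on random graphs

### 3.1 Local uncertainty principles

In this section, constants may also depend on a failure probability $\varepsilon>0$.

**Theorem 1 (Locality in the spectral domain).** *With probability at least $1-\varepsilon$, the bound*

$$\|U_{S,T}\|^2\le C\,\frac kN\log\frac{eN}k\tag{3}$$

*holds for all $1\le k\le N$, all vertex sets $S$ with $|S|\le k$, and all $T\subset\Lambda_\rho$ with $|T|\le k$.*

Both sets may be chosen after seeing the graph. The case $k=1$ already gives $\|u_\ell\|_\infty\le C\sqrt{\log N/N}$ throughout the band. The proof is given in Section 4.

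**Theorem 2 (Locality in the vertex domain).** *For each $\kappa>0$ there is $c>0$ such that, with probability at least $1-\varepsilon$, we have $\|U_{S,T}\|\le\kappa$ for all $S\subset\mathcal V_\rho$ and all frequency sets $T$ with $|S|,|T|\le cN$.*

*Proof.* Let $f$ be a unit signal supported on $S$. By (1), $\|Hf\|_2\le C$. Hence its energy outside $\Lambda_{\rho'}\cup\{0\}$ is at most $C/\rho'^2$, which is below $\kappa^2/2$ for a large fixed $\rho'$. Also $|\hat f(0)|^2\le|S|/N$. Apply Theorem 1 with $\rho'$ to $T\cap\Lambda_{\rho'}$, and take $c$ small. ∎

### 3.2 Support, norm and entropic versions

**Corollary 1.** *With probability at least $1-\varepsilon$, every unit signal with $\operatorname{supp}f\subset\mathcal V_\rho$ or $\operatorname{supp}\hat f\subset\Lambda_\rho$ satisfies*

$$\|f\|_0+\|\hat f\|_0\ge cN,\qquad \|f\|_q+\|\hat f\|_q\ge cN^{1/q-1/2}\quad(1\le q\le2).\tag{4}$$

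*In the second case, we also have $\mathcal H(f)+\mathcal H(\hat f)\ge\log N-C$.*

*Proof.* Let $S_k,T_k$ carry the $k$ largest nonzero entries of $f,\hat f$, or all of them if there are fewer. The other entries have modulus at most $k^{-1/2}$. For $k=\lfloor cN\rfloor$, their total energy is at least $1/2$ by (2) and the theorems. This gives (4).

For the entropy we use majorization, as in [10]. The $j$th largest squared entry of a unit vector is at most $1/j$. Summation by parts and (2) therefore give

$$\mathcal H(f)+\mathcal H(\hat f)\ge\sum_{k=1}^{N-1}\log(1+1/k)\,(1-\|U_{S_k,T_k}\|).$$

By (3), $\sum_kk^{-1}\|U_{S_k,T_k}\|\le C$. ∎

### 3.3 Application: sampling and error correction

Call a real signal *in-band* if $\operatorname{supp}\hat f\subset\Lambda_\rho$.

**Corollary 2.** *With probability at least $1-\varepsilon$, the graph has the following properties for all $k\le cN$.*

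*(i) Let $f$ be in-band with $\|\hat f\|_0\le k$, and let $y$ differ from $f$ on at most $k$ vertices. Then $f$ is the unique in-band minimizer of $\|\hat g\|_1+\|y-g\|_1$.*

*(ii) Draw $m\ge Ck\log(eN/k)$ independent uniform vertices. With probability at least $1-\varepsilon$ over this draw, every in-band $f$ with $\|\hat f\|_0\le k$ uniquely minimizes $\|\hat g\|_1$ among in-band signals with the same samples.*

The order of $m$ is necessary for $\ell^1$ recovery even with arbitrary linear measurements [17, Ch. 10].

*Proof.* (i) For a nonzero in-band $h$, any $k$ entries of $h$ and $k$ entries of $\hat h$ have total modulus at most $2\sqrt k\|h\|_2$. By (4), this is less than half of $\|h\|_1+\|\hat h\|_1$. Replacing $f$ by $f+h$ therefore increases the objective.

(ii) We argue in the spirit of [18]. If recovery fails, some in-band unit signal $h$ with $\|\hat h\|_1\le2\sqrt k$ vanishes at the samples $i_1,\dots,i_m$. By (4), every such $h$ has $\|h\|_1\ge c\sqrt N$.

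Taking $|T|=1$ in (3) shows that $\sqrt Nu_\ell(i_1)$ is subgaussian, uniformly for $\ell\in\Lambda_\rho$. So is $Z_\ell=\sqrt{N/m}\sum_a\pm u_\ell(i_a)$, with independent random signs. The $k$ largest $|Z_\ell|$ thus have expected Euclidean norm at most $C\sqrt{k\log(eN/k)}$, and three times that norm bounds $|\langle\hat h,Z\rangle|$. Symmetrization and contraction [19] give

$$\mathbb E\sup_h\Big|\frac{\sqrt N}m\sum_a|h(i_a)|-\frac{\|h\|_1}{\sqrt N}\Big|\le C\sqrt{\frac{k\log(eN/k)}m}.$$

Markov's inequality completes the proof. ∎

## 4 Concentration of spectral energy under refinement of the vertex set

### 4.1 Cells of equal degree

Split the vertices into two fixed halves. A *class* consists of the vertices in one half that have a given degree. Let $\varphi$ be the standard Gaussian density. The three lemmas of this section are proved in the Appendix.

**Lemma 1.** *The following event $\Omega$ has probability at least $1-N^{-10}$.*

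*(i) We have $\|W-p\mathbf 1\mathbf 1^T\|\le C\sqrt N$ and $\max_i|b(i)|\le\log N$. Any two neighborhoods differ in at least $cN$ vertices.*

*(ii) A class $\mathcal D$ of normalized degree $b$ has $\sqrt N\varphi(b)/(2\sigma)+O(N^{0.4})$ vertices. Every vertex has $p|\mathcal D|+O(N^{0.4})$ neighbors in $\mathcal D$.*

We now condition on a degree sequence for which $\mathbb P(\Omega^c\mid\text{degrees})\le N^{-5}$. The other sequences have total probability at most $N^{-5}$.

We use a small constant $\alpha>0$ and a parameter $Q$ with $Q_0(\alpha)\le Q\le\log^2N$. Constants depend on $\alpha$ only when this is indicated.

Discard the classes with fewer than $N^{0.45}$ vertices. List the remaining classes of the second half by increasing $|b|$, followed by those of the first half. Order each class uniformly at random. Cut consecutive *cells* from this list, discarding the remainder of a class when it is too short. Number the cells backwards as $\mathcal C_{t_*},\dots,\mathcal C_1$. Their sizes $|\mathcal C_t|=n_t+1$ are defined recursively by

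$$s_t=\sum_{t'>t}n_{t'},\qquad\Theta_t=1+s_t/Q,\qquad n_t=\lfloor\alpha^3Q\Theta_t^{1/100}\rfloor.$$

Let $b_t$ be the normalized degree of $\mathcal C_t$. The cells in the second half are those with $t>t_0$, for some $t_0$. Put

$$\delta_t=\alpha\Theta_t^{-1/400},\qquad h_t=n_t/(Q+s_t).$$

Since $\Theta_{t-1}=(1+h_t)\Theta_t$, we have

$$|\mathcal C_t|\le N^{1/90},\quad h_t\le\alpha\delta_t^2,\quad \delta_t\ge\alpha N^{-1/400},\quad\sum_{t'\le t}h_{t'}\delta_{t'}^{\,r}\le C\delta_t^{\,r}\quad(r=\tfrac12,1).\tag{5}$$

There are $O(N^{0.99})$ cells and discarded vertices in total.

Let $\mathcal E_t$ be the space of zero-sum signals that are constant on each $\mathcal C_{t'}$ with $t'>t$. Then $\dim\mathcal E_0=O(N^{0.99})$ and $\mathcal E_{t_*}=\mathbf 1^\perp$. Let $\Pi_t$ be the projection onto $\mathcal E_t$, and $H_t$ the compression of $H$ to $\mathcal E_t$. We write $\mathbb E_t,\mathbb P_t$ for conditioning on the ordered cells and on $H_t$. An object is *predictable* at step $t$ if it is determined by the cells and $H_{t-1}$.

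Deleting the vertices of $\mathcal C_t$ in order gives *subcells* of sizes $n_t+1,\dots,2$. For a subcell $\mathcal C$ with first vertex $l$, let $\theta_{\mathcal C}$ be the normalization of $e_l-\mathbf 1_{\mathcal C}/|\mathcal C|$. These vectors form an orthonormal basis of $\mathcal E_t\ominus\mathcal E_{t-1}$. Let $V$ have them as columns, and put

$$X=\Pi_{t-1}HV=N^{-1/2}(x_1,\dots,x_n).$$

Here and below we often omit the index $t$. The next lemma says that the $x_i$ behave like independent isotropic vectors, except on a small set of coordinates.

**Lemma 2.** *At each step there are random numbers $0\le\tau_j\le C$ and a random vertex set $\mathcal B_t$, with $|\tau_j-1|\le C\delta_t$ for $j\notin\mathcal B_t$, such that $\pi_t=n_t|\mathcal B_t|+N^2\mathbf 1_{\Omega^c}$ satisfies*

$$\mathbb E\sum_t\pi_t\le Ne^{-c_\alpha Q}+CN^{-2}.\tag{6}$$

*Moreover, let $B$ be a predictable real symmetric matrix with range in $\mathcal E_{t-1}$.*

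*(i) For $u>0$,*

$$\mathbb P_{t-1}\Big(\Omega,\ \Big\|NX^TBX-\sum_j\tau_jB_{jj}\Big\|>u\Big)\le C^n\exp\Big(-c\min\Big\{\frac{u^2}{\|B\|_{HS}^2},\frac u{\|B\|}\Big\}\Big).$$

*(ii) If $\|B\|\le c$, then*

$$\mathbb E_{t-1}\exp\Big(\sum_i(x_i^TBx_i-\operatorname{Tr}B)-Cn\sum_{j\in\mathcal B_t}|B_{jj}|-N^2\mathbf 1_{\Omega^c}\Big)\le e^{Cn\|B\|_{HS}^2+Cn\delta\|B\|_*}.$$

*(iii) Let $\Phi\ge0$ be a predictable convex $C^1$ function on $\mathcal E_{t-1}$, with $\Phi(0)=0$ and $\|\nabla\Phi\|_2^2\le c\Phi$. Put $\bar\Phi=\|\Phi(C\mathbf g)\|_{L^4}$, for a standard Gaussian vector $\mathbf g$. Then*

$$\mathbb E_{t-1}\exp\Big(\sum_i\Phi(x_i)-N^2\mathbf 1_{\Omega^c}\Big)\le e^{Cn\bar\Phi}.$$

### 4.2 Resolvent filters along characteristics

Suppose $|\operatorname{Re}z|\le\rho$ and $Q/N\le\operatorname{Im}z\le2\rho$. There is a unique $\omega$ in the upper half-plane [11] with

$$z=\omega-\frac1N\sum_tn_tw_t,\qquad w_t=\frac1{b_t-\omega}.$$

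Define $z_t=\omega-N^{-1}\sum_{t'\le t}n_{t'}w_{t'}$ and $\eta_t=\operatorname{Im}z_t$. This deterministic path runs from $\omega$ to $z$. We claim that

$$\operatorname{Im}\omega\ge c,\quad|\omega-z_t|\le1,\quad\eta_t\ge\operatorname{Im}z+cs_t/N,\quad|z_t-z|\le Cs_t/N.\tag{7}$$

Taking imaginary parts gives $N^{-1}\sum_tn_t|w_t|^2<1$, and hence the second bound. The distribution of the $b_t$, with weights $n_t/N$, tends to the Gaussian law. If $\operatorname{Im}\omega\le\kappa$ for a small fixed $\kappa$, the cells with $|b_t-\operatorname{Re}\omega|\le\kappa$ would contribute at least $c/\kappa>1$ to this sum. This proves the first bound, and the fourth follows. The third holds because the last cells, of total size $cN$, have $|b_t|\le1$.

In particular, $n_t/(N\eta_t)\le Ch_t$. For a second point $z'$, we also have

$$|z_t-z_t'|\asymp|\omega-\omega'|\asymp|z-z'|.\tag{8}$$

Indeed, $(z_t-z_t')/(\omega-\omega')=1-N^{-1}\sum_{r\le t}n_rw_rw_r'$ has modulus at most $2$. Since $\operatorname{Re}(ww')\le|ww'|-\operatorname{Im}w\operatorname{Im}w'$, and the right side is nonnegative, its real part is at least $N^{-1}\sum_{r\le t_*}n_r\operatorname{Im}w_r\operatorname{Im}w_r'\ge c$.

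Let $G_t=(H_t-z_t)^{-1}$ and $R=(H_{t-1}-z_t)^{-1}$, both extended by zero to the whole signal space. Block inversion gives

$$G_t=R+(RX-V)\Gamma(RX-V)^T,\qquad\Gamma=(V^THV-z_t-X^TRX)^{-1}.\tag{9}$$

For a dyadic subinterval $I$ of $[-\rho,\rho]$, let $z_I$ be its midpoint plus $i|I|$. Call $I$ *long* if $N|I|\ge Q$. A *family* is a collection of long intervals with disjoint interiors, and its *weight* is $N\sum|I|$. A long interval is *regular* if $\|\Gamma-w_t\|\le C_0\delta_t$ at every step of the path ending at $z_I$.

**Lemma 3.** *There is $C_0$ such that, for all small $\alpha$, the largest weight $Y$ of a family of irregular intervals satisfies $\mathbb EY\le Ne^{-c_\alpha Q}+CN^{-2}$.*

Neither $Y$ nor $\beta=\sum_t\mathbb E_t\pi_t$ depends on a signal, so expectation bounds suffice for them. For an individual signal we need exponential bounds.

### 4.3 Joint concentration in many spectral bands

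Fix a real $f\in\mathbf 1^\perp$ that is constant on the second half, with $\|f\|_2\le1$. Then $f\in\mathcal E_{t_0}$. Put $F_t=f^TG_tf$ and $\phi(F)=\operatorname{Im}(F+i)^{-1}$. By (7), $|F_{t_0}|\le C$, so $\phi(F_{t_0})\le-2c_0$ for a constant $0<c_0\le1/2$. Call $I$ *heavy* if

$$\operatorname{Im}f^T(H-z_I)^{-1}f>1/c_0.$$

Along the path of a heavy interval, $\phi(F_t)$ increases by at least $c_0$ between $t_0$ and $t_*$.

**Proposition 3.** *If $\alpha$ is small, then for every fixed family of weight $K$ and every $k\ge0$,*

$$\mathbb P(\beta\le k\text{ and all intervals of the family are regular and heavy})\le e^{Ck-cK}.$$

*Proof.* For each interval of the family and each $t>t_0$, define the predictable quantities

$$g=Rf,\qquad a=f^Tg+i,\qquad v=g/a.$$

They satisfy $|a|\ge1+\eta_t\|g\|_2^2$.

*Step 1: deterministic bounds.* Put $\chi_I=1-2i/a_I$ and $\mathsf S_t(I,J)=i/(z_t(I)-\overline{z_t(J)})$. The matrix $\mathsf S_t$ is positive semidefinite, and the resolvent identity gives

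$$v_I^T\bar v_J=\tfrac12(1-\chi_I\bar\chi_J)\,\mathsf S_t(I,J).$$

Hence the Gram matrix of the $v_I$ is at most $\mathsf S_t$.

By (7), the measure with mass $|I|$ at each $z_t(I)$ gives mass at most $Cr$ to any square of side $r$ resting on the real axis. Carleson's embedding theorem [20, Ch. II], in its dual form, gives $\mathsf S_t\preceq C\operatorname{diag}(1/|I|)$. Thus

$$\Big\|\sum_Ic_Iv_I\Big\|_2^2\le C\sum_I\frac{|c_I|^2}{|I|},\qquad\sum_I|I|\,|x^Tv_I|^2\le C\|x\|_2^2.\tag{10}$$

Set $B_t=-\operatorname{Im}\sum_I|I|\,w_t(I)v_Iv_I^T$, with the imaginary part taken entrywise. We claim that

$$\|B_t\|\le C,\qquad n_t\|B_t\|_*\le Ch_tK,\qquad\sum_{t>t_0}n_t\|B_t\|_{HS}^2\le CK.\tag{11}$$

The first two bounds follow from (10) and $\|v\|_2^2\le1/\eta_t$. For the third, the Schur product theorem gives

$$\|B_t\|_{HS}^2\le\sum_{I,J}|I||J|\,w_t(I)\overline{w_t(J)}\,\mathsf S_t(I,J)^2.$$

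Since $w_t(I)-\overline{w_t(J)}=w_t(I)\overline{w_t(J)}(\omega_I-\bar\omega_J)$, we have the entrywise telescoping identity

$$\sum_{t>t_0}\frac{n_t}Nw_t(I)\overline{w_t(J)}\,\mathsf S_t\mathsf S_{t-1}=\frac i{\omega_I-\bar\omega_J}(\mathsf S_{t_*}-\mathsf S_{t_0}).$$

The first factor on the right is a positive semidefinite kernel with bounded diagonal. The resulting matrix is therefore at most $C\operatorname{diag}(1/|I|)$.

Replacing $\mathsf S_{t-1}$ by $\mathsf S_t$ on the left changes each entry by at most $C\sum_t(n_t/N)^2|\mathsf S_t|^3$. The Carleson condition gives $\sum_J|J||\mathsf S_t(I,J)|^3\le C\eta_t(I)^{-2}$, and $\sum_th_t^2\le C$. This proves (11).

*Step 2: one increment.* The resolvent identity gives $F_{t-1}-f^Tg=(nw/N)g^Tg+O(h^2|a|)$, which has size $O(h|a|)$. Therefore

$$\phi(F_{t-1})=\phi(f^Tg)-\frac nN\operatorname{Im}(w\,v^Tv)+O(h^2).$$

Let $\Delta=F_t-f^Tg=g^TX\Gamma X^Tg$ and $\psi(u)=u^2/(1+u)$. Then

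$$\phi(F_t)-\phi(f^Tg)\le-\operatorname{Im}\frac\Delta{a^2}+\frac C{|a|}\psi(|\Delta/a|).$$

For $|\Delta|\le|a|/2$, this follows by expanding $1/(a+\Delta)$. Otherwise it follows from $\phi(F_t)\le0$ and $|\phi(f^Tg)|\le1/|a|$.

Define

$$\Phi(x)=\sum_I|I|\Big[\delta|x^Tv_I|^2+\frac N{n|a_I|}\psi\Big(\frac{n|a_I|}N|x^Tv_I|^2\Big)\Big].$$

If all the intervals are regular, the preceding estimates and the convexity of $\psi$ give

$$N\sum_I|I|\big(\phi(F_t)-\phi(F_{t-1})\big)\le\Xi_t+Ch^2K,\tag{12}$$

where $\Xi_t=\sum_i\big(x_i^TB_tx_i-\operatorname{Tr}B_t+C\Phi(x_i)\big)$.

Each bracket in $\Phi$ is a convex increasing function $q$ of $|x^Tv_I|^2$, with $q'\le2$ and $uq'(u)\le2q(u)$. So $\Phi$ is convex, and (10) gives $\|\nabla\Phi\|_2^2\le C\Phi$. From $\psi(u)\le u^2$ and $|a|\|v\|_2^2\le1/\eta_t$, we get $n\bar\Phi\le C\delta hK$.

*Step 3: exponential moments.* For small $\lambda>0$, Lemma 2(ii), (iii) and the Cauchy–Schwarz inequality give

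$$\mathbb E_{t-1}e^{\lambda\Xi_t-C\pi_t}\le\exp\big(C\lambda^2n\|B_t\|_{HS}^2+C\lambda\delta hK\big).$$

The variable $\Xi_t$ is determined by the cells and $H_t$. By Jensen's inequality, we may therefore replace $\pi_t$ by $\mathbb E_t\pi_t$. Taking the product of the resulting supermartingale factors and using (5) and (11) yields

$$\mathbb E\exp\Big(\lambda\sum_{t>t_0}\Xi_t-C\beta\Big)\le e^{C(\lambda^2+\lambda\alpha)K}.$$

On the event in the proposition, (12) gives $\sum_t\Xi_t\ge(c_0-C\alpha)K$. Choose $\lambda$ and $\alpha$ small, and apply Markov's inequality. ∎

### 4.4 Proof of Theorem 1

Fix $\alpha$ as above. It suffices to treat powers of two $k\le N$. By splitting $S$ and exchanging the roles of the halves, we may also assume that $S$ lies in the first half.

Take $Q=C_*\log(eN/k)$, with $C_*$ large in terms of $\varepsilon$. By (6), Lemma 3 and Markov's inequality,

$$\mathbb P(\beta>k\text{ or }Y>k)\le\frac{\varepsilon k}{10N}+CN^{-2}.\tag{13}$$

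Fix $f$ as in Section 4.3. We sum Proposition 3 over all families of weight at least $y$. The probability that $\beta\le k$ and that one of them consists of regular heavy intervals is at most

$$e^{Ck-cy/2}\prod_{I\text{ long}}\big(1+e^{-cN|I|/2}\big)\le\exp\big(Ck-cy/2+CNe^{-cQ/2}\big)\le e^{C'k-cy/2}.\tag{14}$$

Suppose that there is no such family and that $Y\le k$. Let $\mu_f$ be the spectral measure of $f$ for $H$. If $I$ is not heavy, then $\mu_f(\bar I)\le C|I|$.

We use a Calderón–Zygmund stopping rule. Start from $[-\rho,\rho]$, which is not heavy, and keep bisecting every interval that is long and not heavy. Each terminal interval $I$ has a parent that is not heavy, so $\mu_f(\bar I)\le C|I|$. The long terminal intervals are heavy, and have total weight at most $y+k$. Each other terminal interval has mass at most $CQ/N$. Consequently, for all $T\subset\Lambda_\rho$ with $|T|\le k$,

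$$\sum_{\ell\in T}|\hat f(\ell)|^2\le C\,\frac{kQ+y+k}N.\tag{15}$$

For each $S$ in the first half with $|S|\le k$, choose a $1/2$-net of the unit sphere of $\mathbb R^S$. There are at most $(5eN/k)^k$ net points in total. Subtracting the mean from a net point produces a signal of the required form and leaves its coefficients in $\Lambda_\rho$ unchanged.

Take $y=Ck\log(eN/k)$ with $C$ large. By (14), outside the event in (13) and a further event of probability at most $e^{-k\log(eN/k)}\le1/N$, inequality (15) holds at all net points. Passing from the nets to the spheres costs a factor of $4$ and gives (3). Finally, sum the failure probabilities over $k$. ∎

## 5 Conclusion

For a dense random graph, the Laplacian eigenbasis fails to obey a strong global uncertainty principle, but only because of the vertices of unusual degree. In the central band it is as good, up to constants, as a uniformly random basis. In this model, the locality proposed in [1] thus holds for the Fourier transform itself and for all signals at once.

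Our constants depend on $p$ and $\rho$, so sparse graphs and growing bands are not covered. They also depend on the failure probability, but only when $k$ is comparable to $N$. Indeed, (13) shows that a fixed constant works with probability $1-o(1)$ over any range $k\le k_N=o(N)$.

## 6 Appendix

### 6.1 Degree classes

*Proof of Lemma 1.* Part (i) follows from the norm bound quoted after (1) and Chernoff's inequality.

For (ii), divide each half into groups of size about $N^{3/4}$. Condition on the edges inside one group. We may assume that all internal degrees are within $N^{3/8}\log N$ of their mean. The edge sets leaving the different vertices of the group are independent.

By the de Moivre–Laplace theorem, each vertex of the group has normalized degree $b$ with probability $\varphi(b)/(\sigma\sqrt N)+O(N^{-5/8}\log N)$. Requiring adjacency to a fixed vertex $j$ outside the group multiplies the main term by $p$. By Chernoff's inequality, both counts are within $O(N^{1/8}\log N)$ of their main terms, except with probability $e^{-c\log^2N}$.

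Sum over the $O(N^{1/4})$ groups; the group containing $j$ contributes $O(N^{1/4})$. A union bound over $b$ and $j$ finishes the proof. ∎

### 6.2 Splitting one cell

*Proof of Lemma 2.* Fix a subcell $\mathcal C$ of size $M$ and common degree $d$. Condition on the degrees, the ordered cells, and all edges disjoint from $\mathcal C$. This determines the number $r_j$ of neighbors in $\mathcal C$ of each $j\notin\mathcal C$, and the number $r_*$ of edges inside $\mathcal C$. It also determines $H_{t-1}$ and the vectors $x_i$ of the earlier subcells.

*Step 1: a product law.* Under a reference law $\mathbb P^0$, give each $j\notin\mathcal C$ an independent uniform $r_j$-subset of $\mathcal C$ as its neighbors. Independently, choose a uniform internal graph with $r_*$ edges. We call these independent objects *rows*. Let $Z\in\mathbb Z^{\mathcal C}$ be the resulting vector of degrees minus $d$. It has zero sum and zero mean. The true conditional law is $\mathbb P^0(\cdot\mid Z=0)$.

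For a zero-sum unit vector $\theta$ on $\mathcal C$, let $x(\theta)$ be the projection of $-W\theta/\sigma$ onto the signals constant on $\mathcal C$. Since the degrees on $\mathcal C$ are equal, $\Pi_{t-1}x(\theta)=\sqrt N\Pi_{t-1}H\theta$.

In the basis consisting of the $e_j$ with $j\notin\mathcal C$ and $\mathbf 1_{\mathcal C}/\sqrt M$, the coordinates of $x(\theta)$ are independent and centered under $\mathbb P^0$. They are uniformly subgaussian, because the indicators of a uniform subset are negatively associated. With $M_*=\binom M2$, their variances are

$$\tau_j=\frac{r_j(M-r_j)}{\sigma^2M(M-1)},\qquad\tau_*=\frac{M-2}{\sigma^2M}\cdot\frac{r_*(M_*-r_*)}{M_*(M_*-1)},$$

where $\tau_*=0$ if $M=2$. Put $\tau_j=\tau_*$ for $j\in\mathcal C$, and $\Sigma=\sigma^2\sum_{j\notin\mathcal C}\tau_j$. The numbers $\tau_j$ in the statement are those of the full cell.

Call the subcell *admissible* if $\Sigma\ge cN$ and $\sum_{j\notin\mathcal C}(\tau_j-1)^2\le CN/M$. This depends only on the conditioning. It holds on $\Omega$: the number $2\sigma^2\tau_j$ is the proportion of pairs in $\mathcal C$ that $j$ distinguishes, and $\sum_j(r_j-pM)^2\le CNM$ by the norm bound. We assume admissibility in Steps 2–4.

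*Step 2: a local limit estimate.* Let $\zeta(\xi)=\mathbb E^0e^{i\xi\cdot Z}$, where one coordinate of $\xi$ is zero and the others lie in $[-\pi,\pi]$. Swapping two vertices $l,l'$ within row $j$ bounds that row's factor in modulus by

$$1-2\sigma^2\tau_j\big(1-|\cos((\xi_l-\xi_{l'})/2)|\big).$$

Hence $|\zeta(\xi)|\le e^{-cN\|\xi\|_\infty^2}$. Since $M\le N^{1/90}$, the region $\|\xi\|_\infty>N^{-0.45}$ contributes less than $N^{-10M}$ to the inversion integral. In the remaining region, Taylor expansion gives

$$\zeta(\xi)=(1+O(N^{-0.3}))\exp\big(-\tfrac12\Sigma\|\xi-\bar\xi\mathbf 1\|_2^2\big),$$

where $\bar\xi$ is the mean of the coordinates. Therefore

$$\mathbb P^0(Z=0)=(1+o(1))\sqrt M\,(2\pi\Sigma)^{-(M-1)/2}.\tag{16}$$

Integrating absolute values gives the same upper bound, with $\Sigma'$ in place of $\Sigma$, for every point probability of a sum of external rows with variance sum $\Sigma'\ge cN$.

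*Step 3: comparison with the product law.* Partition the rows into four parts, each contributing at least $\Sigma/5$ to $\Sigma$. By Step 2, the true marginal of any two parts has density at most $C^M$ with respect to $\mathbb P^0$.

A quadratic form in $x(\theta)$ is a sum of sixteen blocks, each involving at most two parts. Under $\mathbb P^0$, the Hanson–Wright inequality [21] bounds the probability that a block deviates from its mean by $u$ by

$$2\exp\big(-c\min\{u^2/\|B\|_{HS}^2,\ u/\|B\|\}\big).$$

A union bound over a $1/4$-net of vectors $\theta$ proves (i).

For $\theta=\theta_{\mathcal C}$ we need to remove the factor $C^M$. Let $l$ be the first vertex of $\mathcal C$. The vector $x=x(\theta_{\mathcal C})$ depends only on the entries $W_{jl}$ and the internal graph.

For $M\ge3$, let $\Sigma'$ be the variance sum of the same external rows on $\mathcal C\setminus\{l\}$, given these data. It is a sum of independent bounded variables with mean $\Sigma$. The event $\mathcal X=\{\Sigma'<(1-1/M)\Sigma\}$ thus has $\mathbb P^0$-probability at most $e^{-cN/M^2}$. Applying Step 2 for both $M$ and $M-1$, we see that the true law of these data has density at most

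$$C\sqrt N\,\mathbf 1_{\{Z_l=0\}}+N^M\mathbf 1_{\mathcal X}.$$

For $M=2$, this holds without the last term.

Given the data in two parts, $Z_l$ contains a sum of independent Bernoulli variables with variance at least $cN$. It therefore vanishes with probability at most $C/\sqrt N$. We conclude that *the density of the data in any two parts has bounded $L^2(\mathbb P^0)$-norm*.

By the Cauchy–Schwarz inequality, the Hanson–Wright tail bound now holds for $x$ under the true law, with a constant prefactor. Integrating it gives

$$\mathbb E\exp\big(x^TBx-\mathbb Ex^TBx\big)\le e^{C\|B\|_{HS}^2}\qquad(\|B\|\le c).\tag{17}$$

Next, extend $\Phi$ by composing it with $\Pi_{t-1}$. A vector with independent centered subgaussian coordinates is dominated in convex order by $C\mathbf g$ [19, Ch. 4]. Splitting $x$ into its four parts, and using convexity and the density bound, we get

$$\mathbb E(e^{\Phi(x)}-1)\le C\|e^{\Phi(C\mathbf g)}-1\|_{L^2}\le C\bar\Phi\,\|e^{\Phi(C\mathbf g)}\|_{L^4}.$$

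The Gaussian logarithmic Sobolev inequality and Herbst's argument [22] show that $\|\nabla\Psi\|_2^2\le\Psi$ implies $\mathbb Ee^{\Psi(\mathbf g)}\le e^{2\mathbb E\Psi(\mathbf g)}$. Apply this to $\Psi=4\Phi(C\,\cdot)$ to obtain

$$\mathbb Ee^{\Phi(x)}\le1+C\bar\Phi e^{2\bar\Phi}\le e^{C'\bar\Phi}.\tag{18}$$

*Step 4: the true covariance.* Let $g\in\mathcal E_{t-1}$ be a real unit vector. Insert $(g^Tx)^2$ in the inversion integral of Step 2. The outer region remains negligible, since each term involves at most two rows. In the central region, independence gives

$$\mathbb E^0\big[(g^Tx)^2e^{i\xi\cdot Z}\big]=\zeta(\xi)\Big[\Big(\sum_jg_j\mu_j\Big)^2+\sum_jg_j^2\nu_j\Big].$$

Here we use the basis of Step 1, and $\mu_j,\nu_j$ are the means and variances tilted by $e^{i\xi\cdot Z}$.

Taylor expansion gives $\nu_j=\tau_j+O(M^2N^{-0.45})$ and $\mu_*=O(M^2N^{-0.45})$. For $j\notin\mathcal C$, it gives $\mu_j=-i\sigma\tau_j\,\xi\cdot\theta_{\mathcal C}+O(M^2N^{-0.9})$. The Gaussian average of $(\xi\cdot\theta_{\mathcal C})^2$ is $1/\Sigma$. Thus

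$$\mathbb E(g^Tx)^2=\sum_j\tau_jg_j^2+O\Big(N^{-0.3}+\frac1N\Big|\sum_{j\notin\mathcal C}\tau_jg_j\Big|^2\Big).$$

Since $g$ has zero sum, admissibility bounds the last sum by $C\sqrt{N/M}+\sqrt M$. Diagonalizing $B$, we obtain

$$\Big|\mathbb Ex^TBx-\sum_j\tau_jB_{jj}\Big|\le C\|B\|_*/M.\tag{19}$$

*Step 5: the whole cell.* Let $\mathcal B_t$ consist of the vertices $j$ with $|\tau_j-1|>C\delta$ for some subcell of size $M\ge\delta n$.

Given a graph in $\Omega$, each subcell is a uniform subset of its class. By Lemma 1 and Hoeffding's inequality, the number of neighbors of a given vertex in the subcell differs from $pM$ by more than $\delta M$ with probability at most $2e^{-\delta^2M}$. Applied to all vertices, this controls both $\tau_j$ and $\tau_*$. Hence

$$\mathbb E\big[|\mathcal B_t|\mathbf 1_\Omega\big]\le CNn^2e^{-\delta^3n}.$$

Since $\delta^3n\ge\frac12\alpha^6Q\Theta^{1/400}$, summing over $t$ proves (6).

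Finally, iterate (17) and (18) over the successive admissible subcells. The sum over all subcells of $|\sum_j(\tau_j-1)B_{jj}|+C\|B\|_*/M$ is at most

$$Cn\delta\|B\|_*+Cn\sum_{j\in\mathcal B_t}|B_{jj}|,$$

because at most $\delta n$ subcells have size below $\delta n$. On $\Omega$, all subcells are admissible. Off $\Omega$, all the exponents involved are $O(Nn)$, since $\|x_i\|_2^2\le CN$, and the term $N^2$ absorbs them. Together with (19), this proves (ii) and (iii). ∎

### 6.3 Most intervals are regular

*Proof of Lemma 3.* Fix a long interval $I$. We follow the paths of all *grid points* $z=z_I+ij\sqrt\alpha|I|$, with $j=0,1,\dots$ and $\operatorname{Im}z\le2\rho$. Write $m(\zeta)=N^{-1}\operatorname{Tr}(H_{t-1}-\zeta)^{-1}$.

*Step 1: exceptional energies.* For each $t$, consider

$$\frac1N\sum_{j\in\mathcal B_t}\big((H_{t-1}-\zeta)^{-1}\big)_{jj},\qquad\frac1N\sum_{j\in\mathcal B_t}(\tau_j-1)\big((H_{t-1}-\zeta)^{-1}\big)_{jj}.$$

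These are Cauchy transforms of measures of total variation at most $C|\mathcal B_t|/N$. The nontangential maximal function of a Cauchy transform exceeds $\delta$ on a set of measure at most $C/\delta$ times the total variation [23, Ch. I].

Let $\mathcal W$ be the union of these exceptional sets at the levels $\delta_t$, for a large fixed aperture. Since $1/\delta_t\le n_t$, we have $N|\mathcal W|\le C\sum_t\pi_t$. By (6), the intervals contained in $\mathcal W$ make an acceptable contribution to $\mathbb EY$, as does the event $\Omega^c$.

Assume from now on that $\Omega$ holds and $I\not\subset\mathcal W$. By (7), all the paths lie in a cone over a point of $I\setminus\mathcal W$. Thus

$$\sum_{j\in\mathcal B_t}\operatorname{Im}R_{jj}\le\delta N,\qquad\Big|\sum_{j\in\mathcal B_t}(\tau_j-1)R_{jj}\Big|\le\delta N.\tag{20}$$

*Step 2: fluctuations.* Fix a grid point and a step. On the predictable event $|m(z_t)|\le3$, we have $\|R\|_{HS}^2\le3N/\eta$. We claim that on this event, outside a set of probability $Ce^{-\delta^2hN\eta}$,

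$$\Big\|X^TRX-\frac1N\sum_j\tau_jR_{jj}\Big\|\le\delta,\qquad\sum_j\Big|\Big(RXX^TR-\frac nNR^2\Big)_{jj}\Big|\le C\delta hN.\tag{21}$$

For the first bound, apply Lemma 2(i) to the real and imaginary parts of $R$. The failure probability is at most $C^ne^{-c\delta^2N\eta}$, and $n\le C\alpha\delta^2N\eta$.

For the second, put $g_j=Re_j$. For $g_j\ne0$, define

$$D_j=\frac1{\|g_j\|_2^2}\bigg(\frac\delta2\Big|\sum_i(x_i^Tg_j)^2-n\,g_j^Tg_j\Big|-Cn\delta\sum_{l\in\mathcal B_t}|g_j(l)|^2\bigg).$$

Apply Lemma 2(ii) to the real and imaginary parts of $\pm\delta g_jg_j^T/\|g_j\|_2^2$. This gives $\mathbb E_{t-1}[e^{D_j}\mathbf 1_\Omega]\le4e^{C\delta^2n}$. By Jensen's inequality, the same holds for the average of the $D_j$ with weights proportional to $\|g_j\|_2^2$. This average is therefore at most $C\delta^2hN\eta$, outside a set of the stated probability. By (20), $\sum_j\sum_{l\in\mathcal B_t}|g_j(l)|^2\le\delta N/\eta$. Rearranging proves (21).

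If $K=N\operatorname{Im}z$, then

$$\delta^2hN\eta\ge c_\alpha\Theta^{1/200-1}\max\{Q\Theta,K\}\ge c_\alpha Q\max\{\Theta,K/Q\}^{1/200}.$$

At most $C_\alpha Qx^2$ pairs of a grid point and a step have $\max\{\Theta,K/Q\}\le x$. The total failure probability is thus at most $\exp(-c_\alpha Q(N|I|/Q)^{1/200})$. Multiplying by $N|I|$ and summing over long intervals gives at most $Ne^{-c_\alpha Q}$, after decreasing $c_\alpha$.

It remains to prove that $I$ is regular when no failure occurs.

*Step 3: propagation.* Define

$$y_t=z_t+\frac1N\operatorname{Tr}G_t-\omega,\qquad L_t=\frac1N\sum_j|(G_t)_{jj}|.$$

We prove by induction, for all grid points together, that

$$L_t\le C_1,\qquad|y_t|\le C_2\delta_t.\tag{22}$$

We choose $C_1\ge1$, then $C_2\ge1$, and then $\alpha$. The constants $C$ below do not depend on these choices. Initially $L_0$ and $|y_0|$ are $O(N^{-0.01})$, which is less than $\delta_0$.

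Assume (22) up to step $t-1$. Since $|z_t-z_{t-1}|\le Ch\eta$, the resolvent identity gives

$$|m(z_t)|\le3,\qquad z_t+m(z_t)=\omega+y_{t-1}+O(h),\qquad\frac1N\sum_j|R_{jj}|\le C_1+1.$$

By (20) and (21), $X^TRX=m(z_t)+O(C_1\delta)$. Also $V^THV=b_t+O(n/\sqrt N)$. As $\operatorname{Im}\omega\ge c$, it follows that

$$\Gamma=\gamma+O(C_1\delta),\qquad\gamma=(b_t-\omega-y_{t-1})^{-1}=w_t+O(|y_{t-1}|).\tag{23}$$

Moreover, $\|RX\|_{HS}^2=\eta^{-1}\operatorname{Im}\operatorname{Tr}X^TRX\le Cn/\eta$. By (9) and the resolvent identity,

$$G_t-G_{t-1}=(RX-V)\Gamma(RX-V)^T-\frac{nw_t}NR^2+E,\qquad\|E\|_*\le CNh^2.$$

The two cross terms have trace zero and trace norm at most $Cn/\sqrt\eta$. Using (21) and (23), first for the diagonal and then for the trace, we find

$$L_t\le L_{t-1}+\frac{Cn}{N\sqrt\eta}+C(C_1+C_2)\delta h,\tag{24}$$

$$y_t-y_{t-1}=\frac nN(\gamma-w_t)\big(1+m'(z_t)\big)+O(C_1\delta h).\tag{25}$$

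By (7), $\sum_tn_t/(N\sqrt{\eta_t})\le C$. So (5) and (24) give $L_t\le C+C(C_1+C_2)\alpha$, which is at most $C_1$ for a suitable $C_1$ and small $\alpha$.

To use (25), we need a bound on $m'$. If $\eta\ge1$, then $|m'(z_t)|\le1$. Otherwise there is a grid point $z'$ above $z$, at a distance between $\sqrt\alpha\eta$ and $2\sqrt\alpha\eta$. By (8), $|z_t'-z_t|\asymp\sqrt\alpha\eta$. The difference quotient of $m$ at these two points differs from $m'(z_t)$ by at most $C\sqrt\alpha/\eta$. At both points, $m(z_t)=\omega-z_t+O(C_2\alpha)$. Hence

$$|m'(z_t)|\le C+CC_2\sqrt\alpha/\eta.$$

For small $\alpha$, (25) now yields

$$|y_t|\le\Big(1+\frac{Cn_t}N+\frac{h_t}{1000}\Big)|y_{t-1}|+CC_1\delta_th_t.$$

The product of these factors from step $t'+1$ to step $t$ is at most $C(\Theta_{t'}/\Theta_t)^{1/800}=C(\delta_t/\delta_{t'})^{1/2}$. By (5), $|y_t|\le CC_1\delta_t$. Taking $C_2=CC_1$ closes the induction, and (23) shows that $I$ is regular. ∎

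### 6.4 Optimality

*Proof of Proposition 2.* Put $q=k/N$ and $L=\log(1/q)$. The $k$ largest entries of any column have energy at least $q$, so we may assume that $q$ is small. We may also assume that this energy is below $qL\le1/2$ for every column, since otherwise we are done. The remaining entries of each column then have total energy at least $1/2$, and squares at most $L/N$.

Let $f$ have independent entries, equal to $1$ or $-1$ with probability $q/4$ each, and zero otherwise. Let $Z$ be the contribution of the remaining entries of a column $u$ to $\langle f,u\rangle$. Take $\lambda^2=c_1L/q$, with $c_1$ small. Since $k\ge\log^2N$, these entries satisfy $\lambda|u(i)|\le1$. Therefore

$$\mathbb Ee^{\lambda Z}\ge e^{cc_1L},\qquad\mathbb Ee^{2\lambda Z}\le e^{Cc_1L}.$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge c\sqrt{qL})\ge\sqrt q$. The rest of $\langle f,u\rangle$ is independent of $Z$ and symmetric. So the expected number of columns with $\langle f,u\rangle\ge c\sqrt{qL}$ is at least $N\sqrt q/4\ge k+1$.

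Finally, $\mathbb P(\|f\|_0>k)\le e^{-k/6}\le1/N$. Hence some $f$ with $\|f\|_2^2=\|f\|_0\le k$ has at least $k$ such coefficients. Its support and these $k$ columns give $\|U_{S,T}\|^2\ge cqL$. ∎
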